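# Conditional Random Sampling for Joins: Density and Degree Determine the Size of an Unbiased Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Church and Hastie showed that Conditional Random Sampling estimates the inner product of two 0/1 rows with no more variance than random projections. We extend their variance bound, up to constant factors, to joins of any number of real-valued tables, cyclic or not, each sampled separately with shared randomness. Let the join graph be simple, with pseudoarboricity $\alpha$ and maximum degree $\Delta$, and let $\Lambda$ be the product of the Euclidean norms of the tables. For every $0<\eta\le1$, keeping $O(1/\eta)^{\alpha+1}\Delta^{1+\eta}/\epsilon^2$ entries per table gives an unbiased estimate with variance at most $\epsilon^2\Lambda^2$. The variance bound shrinks further when the tables overlap little. The best published linear sketch we know for general joins with $t$ join attributes uses $O(3^t/\epsilon^2)$ counters, whereas always $\alpha\le\lceil\sqrt{t/2}\rceil$.

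We also prove lower bounds, on every join graph, for unbiased schemes that have a hard cap on the sample size and choose entries without looking at their signs. The optimal sample size in this class is $2^{\Theta(\alpha+\log\Delta+\log(1/\epsilon))}$. For two real rows, such schemes cannot avoid a worst-case factor of two against random projections.

## 1. Introduction

We develop a version of Conditional Random Sampling (CRS) for joins of sparse tables, and we determine how large its samples must be.

CRS keeps $k$ non-zero entries of each row, chosen through a shared random permutation. Suppose two 0/1 rows have $f_1$ and $f_2$ non-zeros and inner product $a$. The main theoretical result of Li, Church and Hastie (2006, Section 6), under their approximation of the effective sample size, is

$$
\mathrm{Var}(\hat a_{CRS})\ \lesssim\ \frac{a\max(f_1,f_2)}{k}\ \le\ \frac{f_1f_2+a^2}{k}. \tag{1}
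$$

The right side is the variance of normal random projections. They also proposed CRS for multi-way associations and joins, but gave no comparison theorem there.

Bessa et al. (2023) and Daliri et al. (2024) extended (1) to two real rows. If $I$ is the common support, priority sampling has variance at most

$$
\frac{2}{k-1}\max\left(\|u_{1,I}\|^2\|u_2\|^2,\ \|u_1\|^2\|u_{2,I}\|^2\right). \tag{2}
$$

For more tables, correlated sampling has been studied by Vengerov et al. (2015), Chen and Yi (2017), and Huang et al. (2019). Their variance formulas depend on sampling rates and frequency statistics of the data. The closest worst-case guarantees for general joins come from linear sketches (Dobra et al., 2002; Heddes et al., 2026). For cyclic joins these are exponential in the number of join attributes.

We describe a join by a simple graph $G$ without isolated vertices. Its $N$ vertices are tables $u_1,\dots,u_N$, and its $t$ edges are attributes $v=1,\dots,t$ with finite domains. Table $u_i$ is a non-zero real function of the attributes incident to $i$. For an assignment $x=(x_1,\dots,x_t)$, put

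$$
F(x)=\prod_i u_i(x),\qquad a=\sum_xF(x),\qquad J=\{x:F(x)\neq0\},\qquad \Lambda=\prod_i\|u_i\|_2 .
$$

We want to estimate $a$. It is an inner product when $G$ is one edge, and a join size when the entries are multiplicities.

Every equi-join can be put in this form (Heddes et al., 2026, Section 4.1). First sum out attributes private to one table. Then copy an attribute shared by several tables along a tree on those tables, and merge parallel edges. The last two steps preserve $a$ and the norms.

Two parameters of $G$ matter. One is the maximum degree $\Delta$. The other is the pseudoarboricity $\alpha$, the smallest possible maximum in-degree of an orientation of $G$. Hakimi (1965) proved that

$$
\alpha=\max_{S\ne\emptyset}\lceil e(S)/|S|\rceil , \tag{3}
$$

where $e(S)$ counts the edges inside the vertex set $S$. Thus $\alpha=1$ for trees and cycles, $\alpha\le3$ for planar graphs, and $\alpha\le\lceil\sqrt{t/2}\rceil$ in general.

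Theorem 1 generalizes the variance bounds in (1) and (2) to every $G$. The cost is exponential only in $\alpha$ and nearly linear in $\Delta$. Theorem 3 shows that both dependences are necessary for unbiased, sign-oblivious samples of bounded size.

Our constants are large, so for two rows (2) remains preferable. We assume ideal shared randomness and exact real arithmetic, and we report no experiments.

Section 2 gives the procedure, and Section 3 recalls random projections for joins. Section 4 bounds the variance, Section 5 proves the lower bounds, and Section 6 makes the comparison. Section 7 concludes. The longer derivations are in the appendices.

## 2. The Sampling Procedure

As in CRS, there is a sketching stage and an estimation stage.

Several ingredients are standard. Values are chosen by exponential races, a form of weighted minwise hashing (Ioffe, 2010; Moulton and Jiang, 2018). Drawing a join tuple step by step resembles wander join (Li et al., 2016), although that method accesses the full tables at query time. We also use systematic sampling (Madow, 1949) and the mixture weights of Veach and Guibas (1995).

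### 2.1 Conditional Distributions and the Overlap

Fix an orientation with in-degrees at most $\alpha$. The tail of an edge *leads* that attribute, and the head *follows* it.

Regard $u_i^2/\|u_i\|^2$ as a probability distribution. Given $x_1,\dots,x_{v-1}$, let $p_v$ be the conditional distribution of attribute $v$ in its leader, given the earlier attributes of that table. Define $q_v$ in the same way for the follower. When the condition has probability zero, use the uniform distribution. The chain rule gives

$$
F(x)^2=\Lambda^2\prod_v p_v(x_v)q_v(x_v),\qquad x\in J. \tag{4}
$$

We write $h_v=\sum_z\big(\sqrt{p_v(z)}-\sqrt{q_v(z)}\big)^2\le2$. This depends only on $x_1,\dots,x_{v-1}$.

Define the *overlap* backwards. Put $\gamma(x)=1\{x\in J\}$ for a full assignment, and

$$
\gamma(x_{<v})=\max\Big\{\sum_zp_v(z)\gamma(x_{<v},z),\ \sum_zq_v(z)\gamma(x_{<v},z)\Big\}. \tag{5}
$$

Let $\gamma\in[0,1]$ be the value at the empty prefix. It is the best chance of landing in the join when each attribute is drawn from one of its two tables. For two rows, $\gamma\Lambda^2$ is the maximum in (2). For two 0/1 rows it equals $a\max(f_1,f_2)$.

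### 2.2 The Sketching Stage

Choose $\eta\in(0,1]$ and $\theta\in(0,1/2]$. Set $\delta=\theta/100$, $D=4\Delta$, and

$$
B_1=140\cdot375^{\alpha}D/\delta,\qquad B_2=280/\delta,\qquad M_1=13^\alpha B_1^{1+\eta},\qquad M_2=13B_2^{1+\eta}.
$$

All random choices below are independent.

**Roles.** Each table places the attributes it leads in distinct slots among $D$ slots, and one slot is drawn uniformly. The attribute in that slot, if there is one, is *marked*. A fair coin decides whether a marked attribute is *reversed*, meaning that its two tables exchange roles. Marks and coins are public. We call the resulting roles the *acting* roles.

The attributes that a table now follows form two *groups*. The first consists of its unreversed attributes, at most $\alpha$ of them, and has parameters $(B,M)=(B_1,M_1)$. The second consists of at most one reversed attribute and has parameters $(B_2,M_2)$. Every attribute belongs to exactly one group.

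**Ranks.** For every attribute $v$ and value $z$, draw a public standard exponential variable $E_v(z)$. Consider a non-zero entry of a table and one of its attributes $v$. Sort the values $z$ by $E_v(z)$ divided by that table's conditional probability of $z$, given the entry's earlier attributes. The position of the entry's own value is its *rank* at $v$. An entry is determined by its ranks.

**Selection.** For each group $V$, the table privately selects a set of rank vectors $R=(R_v)_{v\in V}$. It includes $R$ with probability

$$
\psi(R)=\min\Big\{1,\ M\Big/\prod_{v\in V}c(R_v)\Big\},\qquad c(j)=\max(1,j-1)^{1+\eta}.
$$

To do so, it lays intervals of lengths $\psi(R)$ end to end and takes those hit by a uniformly shifted copy of the integers. Since $\sum_j1/c(j)\le3/\eta$, it selects at most $\lceil(3/\eta)^{|V|}M\rceil$ vectors.

The table keeps an entry if its rank is one at every attribute for which the table is the acting leader, and its rank vectors in both groups were selected. With each kept entry it stores the value, the conditional probabilities and the ranks, which is $O(\Delta)$ numbers. The number of kept entries never exceeds

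$$
\big\lceil(3/\eta)^\alpha M_1\big\rceil\,\big\lceil(3/\eta)M_2\big\rceil\ \le\ s:=(C/\eta)^{\alpha+1}(\Delta/\theta^2)^{1+\eta}, \tag{6}
$$

where $C$ is an absolute constant.

### 2.3 The Estimation Stage

Let $\tilde p_v,\tilde q_v$ be the distributions of the acting leader and acting follower. Define $X$ successively by $X_v=\arg\min_zE_v(z)/\tilde p_v(z)$. By induction on $v$, the join of the sketches is either empty or $\{X\}$. If it is empty, output $\hat a=0$.

Otherwise put

$$
\tau_v=\frac{E_v(X_v)}{\tilde p_v(X_v)},\qquad \tilde r_v=\frac{\tilde p_v(X_v)}{\tilde q_v(X_v)} .
$$

For each group $V$, let $\varrho=\prod_{v\in V}\max(1,\tilde r_v/2)$. By a fixed rule depending only on these ratios, choose

$$
1\le\lambda_v\le\max(1,\tilde r_v/2)\quad\text{with}\quad\prod_{v\in V}\lambda_v=\max(1,\varrho/B).
$$

Define $\omega_V=\prod_{v\in V}\lambda_ve^{-(\lambda_v-1)\tau_v}$. Let $d_v=p_v(X_v)$ if $v$ is unmarked, and $d_v=(p_v(X_v)+q_v(X_v))/2$ if it is marked. Output

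$$
\hat a=\frac{F(X)}{\prod_vd_v}\prod_{\text{groups }V}\frac{\omega_V}{\psi(R_V)}, \tag{7}
$$

where $R_V$ lists the acting follower's ranks of $X$. Everything in (7) is computed from the sketches and the public randomness.

## 3. Background on Random Projections

For two rows, normal random projections with $k$ coordinates have variance $(\Lambda^2+a^2)/k$.

For a join, one attaches an independent random vector to each attribute, contracts every table with its vectors, and multiplies the $N$ resulting numbers (Dobra et al., 2002). With normal vectors, the average of $k$ copies can have variance $(3^t-1)\Lambda^2/k$. This already happens when the tables have one matching entry each.

Heddes et al. (2026, Theorem 1) obtain error $\epsilon\Lambda$, with constant probability, from $O(t/\epsilon^2)$ counters per table for acyclic joins. For general joins they use $O(3^t/\epsilon^2)$ counters. These bounds do not improve when the overlap is small.

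## 4. The Variance of the Estimator

**Theorem 1.** *For every join graph, all real tables, and all $\eta\in(0,1]$ and $\theta\in(0,1/2]$, the procedure keeps at most $s$ entries per table, with $s$ as in (6). Moreover,*

$$
E\hat a=a,\qquad E\hat a^2\le\min\{\gamma^{1-\theta},\ e^{\theta N}\gamma\}\,\Lambda^2 .
$$

*Hence, for any budget of $k\ge s$ entries per table, the average of $\lfloor k/s\rfloor$ independent copies is unbiased and has variance at most*

$$
\frac{2s}{k}\min\{\gamma^{1-\theta},\ e^{\theta N}\gamma\}\,\Lambda^2. \tag{8}
$$

With $\theta=1/2$, the size does not depend on $N$ and the factor in (8) is at most $\sqrt\gamma$. With $\theta=1/N$, the factor is at most $e\gamma$, at a cost polynomial in $N$.

We use the following standard properties of exponential races. Given the marks and coins, $P(X=x)=\prod_v\tilde p_v(x_v)$. Given also $X=x$, the races of different attributes are independent and each $\tau_v$ is standard exponential. Given also $\tau_v$, the variables $E_v(z)-\tau_v\tilde p_v(z)$ for $z\ne x_v$ are independent standard exponentials.

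Unbiasedness follows quickly. Given $X=x\in J$, the factors $1/\psi$ cancel the selection probabilities, and the $\omega_V$ are independent with mean one. Averaging $P(X=x)$ over the coins gives $\prod_vd_v$. Therefore $E\hat a=\sum_{x\in J}F(x)=a$.

The second moment requires a bound on the cost of one group.

**Lemma 2.** *Fix the marks, the coins and $x\in J$. For a group $V$ with parameter $B$,*

$$
\Phi_V:=E\Big[\frac{\omega_V^2}{\psi(R_V)}\ \Big|\ X=x\Big]\le1+\frac2B\Big(\prod_{v\in V}(1+70\tilde g_v)-1\Big),
$$

*where $\tilde g_v=(\sqrt{\tilde r_v}-1)^2+h_v$.*

The lemma has two useful features. The small factor $1/B$ multiplies the cost of the whole group, so we do not need a long list for each attribute separately. Also, the cost vanishes when the two tables agree on their conditional distributions. Reversals then provide a gain of order $h_v/\Delta$ at each attribute, which pays for the remaining cost.

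Appendix A proves Lemma 2, and Appendix B completes the proof of Theorem 1.

## 5. How Small Can the Samples Be?

A *sampling scheme of size $k$* selects at most $k$ non-zero entries of each table, for every outcome of a shared random seed. The selection from $u_i$ depends only on the seed and on the magnitudes $|u_i|$. The estimator may use the seed and all magnitudes of all tables, but only the signs of selected entries. It must be unbiased for all inputs.

CRS and priority sampling select entries in this way, and the procedure of Section 2 is such a scheme. The restriction on signs reflects a common use of samples, in which a function of each tuple is supplied only at query time.

Let $k^*(G,\epsilon)$ be the least $k$ such that, for all finite domains, some scheme of size $k$ has variance at most $\epsilon^2\Lambda^2$ on every input.

**Theorem 3.** *For every join graph $G$ and $0<\epsilon\le1$, the number $k=k^*(G,\epsilon)$ satisfies*

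$$
\text{(a) } k\ge\frac{2}{\epsilon^2},\qquad\text{(b) } 512\,k\ln(2k)\ge\Delta,\qquad\text{(c) } k\ge\tfrac12\,e^{(\alpha-1)/512000}.
$$

Combining this with Theorem 1 at $\theta=1/2$ gives the following. For the first claim take $\eta=1$, and for the second take $\eta=1/\log_2(2\Delta)$.

**Corollary 4.** *With absolute constants,*

$$
\log k^*(G,\epsilon)=\Theta\big(\alpha+\log\Delta+\log(1/\epsilon)\big).
$$

*For bounded $\alpha$ and fixed $\epsilon$, $k^*(G,\epsilon)$ lies between $\Omega(\Delta/\log2\Delta)$ and $O(\Delta\log^{\alpha+1}2\Delta)$.*

### 5.1 Reduction to Inclusion Probabilities

Normalize all tables to have norm one. By (4) and Cauchy–Schwarz at each attribute, $\sum_x|F(x)|\le1$. Let $\pi(x)$ be the probability that every table selects its part of $x$. The next lemma is an analogue of the Godambe–Joshi (1965) bound in survey sampling.

**Lemma 5.** *For any scheme and any magnitudes, some choice of signs gives*

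$$
\mathrm{Var}(\hat a)\ge\sum_{x\in J}\frac{F(x)^2}{\pi(x)}-\sum_{x\in J}F(x)^2 .
$$

*Proof.* Give the entries independent uniform signs. The functions $\chi_x=\operatorname{sign}F(x)$, $x\in J$, are orthonormal. For a fixed seed, let $c_x$ be the coefficient of $\chi_x$ in $\hat a$. It vanishes unless every part of $x$ is selected. Unbiasedness gives $Ec_x=|F(x)|$, so $Ec_x^2\ge F(x)^2/\pi(x)$. Apply Bessel's inequality, and subtract the mean of $a^2$ over the signs, which is $\sum_xF(x)^2$. ∎

In each construction below, attributes that are not mentioned have a single value.

### 5.2 Two Rows: Proof of (a)

Fix integers $L,n\ge2$. Place disjoint sets $P_j,Q_j$ of size $n^j$, for $0\le j\le L$, uniformly at random among the values of one attribute. For $1\le j\le L$, the $j$th block of $u_1$ is $P_j\cup Q_{j-1}$, and the $j$th block of $u_2$ is $Q_j\cup P_{j-1}$. Each row has constant magnitude on each of its blocks, with squared mass $1/L$ per block.

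Condition on $|u_2|$, and let $k_j$ be the expected number of entries it selects from block $j$. For $1\le j<L$, the set $P_j$ is a uniform subset of block $j+1$ of $u_2$. It carries squared mass $n/((n+1)L)$ in $u_1$. By convexity of $1/\pi$,

$$
E\sum_{x\in P_j}\frac{F(x)^2}{\pi(x)}\ge\frac{n}{(n+1)L^2k_{j+1}} .
$$

Sum over $j$ using $\sum_jk_j\le k$, and add the symmetric contribution of the sets $Q_j$. Since $\sum_x|F(x)|\le2/\sqrt n$, Lemma 5 gives an input with

$$
\mathrm{Var}(\hat a)\ge\frac{2n}{n+1}\Big(1-\frac1L\Big)^2\frac1k-\frac4n,\qquad a^2\le\frac4n. \tag{9}
$$

Letting $n$ and $L$ grow proves (a). ∎

### 5.3 A Table of High Degree: Proof of (b)

Take a table of degree $\Delta$, called the center. Give each of its attributes $n=16k$ values, and let $U$ be the uniform distribution on them.

Independently for each attribute, draw $y\sim U$. Let $y'=y$ with probability $1/2$, and otherwise let $y'$ be a fresh draw from $U$. Writing $\mathbf 1_y$ for the point mass at $y$, define

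$$
q_{y'}=\tfrac12\mathbf 1_{y'}+\tfrac12U,\qquad p_y=E[q_{y'}\mid y]=\tfrac14\mathbf 1_y+\tfrac34U .
$$

The center has magnitudes $\prod_v\sqrt{p_{y_v}(x_v)}$. Its neighbor along $v$ has magnitudes $\sqrt{q_{y'_v}}$.

Put $w^2=(1-\frac1{4n})^{-1}$ and $\ell=\ln w^2$, so that $\frac1{4n}\le\ell\le1$. Use the test function

$$
T(x)=\prod_vw^{1\{x_v=y_v\}}\sqrt{q_{y'_v}(x_v)/p_{y_v}(x_v)} .
$$

Since $p_y(y)\ge1/4$,

$$
E\sum_xT(x)|F(x)|\ge\Big(1+\frac{w-1}4\Big)^\Delta\ge e^{\ell\Delta/8}. \tag{10}
$$

Now fix the seed. Let $S(y')$ be the sample of one neighbor, and put

$$
\varphi(y,z)=\frac{E\big[q_{y'}(z)1\{z\in S(y')\}\mid y\big]}{p_y(z)}\le1 .
$$

Let $\sigma_y$ be the fraction of values $y'$ with $y\in S(y')$. Then $E\sigma_y\le k/n=1/16$. The case in which $y'$ is a fresh draw shows that $\varphi(y,y)\le1-(1-\sigma_y)/(4n)$. Hence

$$
E\max_z\,w^{2\cdot1\{z=y\}}\varphi(y,z)\le1+(w^2-1)E\sigma_y\le e^{\ell/8}.
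$$

The center selects at most $k$ tuples, as a function of $(y_v)_v$ alone. For each of them, average over the independent $y'_v$ and bound each factor by its maximum over $z$. Averaging over $(y_v)_v$ and the seed gives

$$
E\sum_xT(x)^2\pi(x)\le k\,e^{\ell\Delta/8}. \tag{11}
$$

By (10), (11) and Cauchy–Schwarz,

$$
E\sum_x\frac{F(x)^2}{\pi(x)}\ge \frac{e^{\ell\Delta/8}}{k}\ge \frac{e^{\Delta/(512k)}}{k}.
$$

If the variance is always at most one, Lemma 5 bounds the left side by two. This proves (b). ∎

### 5.4 A Dense Subgraph: Proof of (c)

The following lemma says that many tables cannot coordinate all their choices at once. It is proved in Appendix C.

**Lemma 6.** *Let $n\ge3$, and take a simple bipartite graph with $m$ edges. Each edge $v$ independently receives a uniform pair $(Y_v,Y'_v)\in\mathbb Z_n^2$ with $Y'_v-Y_v\in\{0,1\}$. A left vertex sees the $Y_v$ on its edges, and a right vertex sees the $Y'_v$ on its edges. Each vertex outputs a value in $\mathbb Z_n$ for each of its edges, and the left output on $v$ must differ from $Y_v$. Even with shared randomness, the outputs agree on all edges with probability at most $e^{-m/(80n)}$.*

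By (3), and by keeping a cut with at least half the edges, $G$ has a bipartite subgraph on a vertex set $S$ with $m\ge(\alpha-1)|S|/2$ edges. Take $n=1600$ and draw the pairs of Lemma 6.

For $y\in\mathbb Z_n$, define the unit vector $\phi_y(z)=\sqrt{2/n}\,|\sin(\pi(z-y)/n)|$. Similar vectors appear in Raz's (2011) strategy for the odd cycle game. They satisfy

$$
\phi_y(y)=0,\qquad\langle\phi_y,\phi_{y+1}\rangle=\cos(\pi/n).
$$

Give a left table the magnitudes $\prod_v\phi_{Y_v}(x_v)$, and a right table the magnitudes $\prod_v\phi_{Y'_v}(x_v)$. On every such input,

$$
\Big(\sum_x|F(x)|\Big)^2\ge\cos(\pi/n)^{2m}\ge e^{-10m/n^2}.
$$

Let each table in $S$ output a uniform entry of its sample, or an arbitrary non-zero entry if the sample is empty. This is a legal strategy in Lemma 6. It succeeds with probability at least $k^{-|S|}E\sum_x\pi(x)$. So some input has $\sum_x\pi(x)\le k^{|S|}e^{-m/(80n)}$.

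If the variance is at most one, Lemma 5 and Cauchy–Schwarz give

$$
2\ge\frac{(\sum_x|F(x)|)^2}{\sum_x\pi(x)}\ge k^{-|S|}e^{m/256000}.
$$

Taking $|S|$th roots proves (c). ∎

## 6. Theoretical Comparisons With Random Projections

For two rows, (8) is $O(\gamma\Lambda^2/k)$. This recovers (2), and for 0/1 data the first bound in (1), up to a constant.

Some constant is unavoidable for real data. On the inputs in (9), sampling has variance at least $(2-o(1))/k$, while normal random projections have variance $(1+o(1))/k$. So the comparison (1) does not extend verbatim to real rows for any scheme of Section 5. The factor two in (2) is asymptotically optimal in that class.

For joins, Table 1 lists the sizes that give error $\epsilon\Lambda$.

**Table 1.** Size per table. The last column applies to the schemes of Section 5.

| Join graph | Counters (Heddes et al., 2026) | Entries (Theorem 1) | Lower bound (Theorem 3) |
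|---|---|---|---|
| Cycle or square grid | $O(3^t/\epsilon^2)$ | $O(1/\epsilon^2)$ | $2/\epsilon^2$ |
| Tree | $O(t/\epsilon^2)$ | $O(\Delta\log^2(2\Delta)/\epsilon^2)$ | $\Omega(\Delta/\log2\Delta+\epsilon^{-2})$ |
| Planar | $O(3^t/\epsilon^2)$ | $O(\Delta\log^4(2\Delta)/\epsilon^2)$ | $\Omega(\Delta/\log2\Delta+\epsilon^{-2})$ |
| Complete | $O(3^{N(N-1)/2}/\epsilon^2)$ | $2^{O(N)}/\epsilon^2$ | $2^{\Omega(N)}+\Omega(\epsilon^{-2})$ |

An entry takes $O(\Delta)$ numbers and a counter takes one, so on a star the linear sketch is smaller. Linear sketches also support arbitrary updates, which our samples do not. On the other hand, the sampling bound gains a further factor $\sqrt\gamma$ in variance at the sizes shown.

## 7. Conclusion

The overlap-sensitive variance bound of CRS extends to real-valued joins of any shape. For unbiased, sign-oblivious samples with a hard size cap, the required size is determined up to polynomial factors by the pseudoarboricity, the maximum degree and the accuracy. The number of tables plays no further role.

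We have not determined the base of the exponential in $\alpha$. Our lower bounds also do not cover biased estimators, samples bounded only in expectation, or sketches other than samples.

## References

A. Bessa, M. Daliri, J. Freire, C. Musco, C. Musco, A. Santos, and H. Zhang. Weighted minwise hashing beats linear sketching for inner product estimation. *PODS*, 2023.

Y. Chen and K. Yi. Two-level sampling for join size estimation. *SIGMOD*, 2017.

M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Sampling methods for inner product sketching. *PVLDB*, 2024.

A. Dobra, M. Garofalakis, J. Gehrke, and R. Rastogi. Processing complex aggregate queries over data streams. *SIGMOD*, 2002.

V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.*, 1965.

S. L. Hakimi. On the degrees of the vertices of a directed graph. *J. Franklin Inst.*, 1965.

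M. Heddes, I. Nunes, T. Givargis, and A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.

D. Huang, D. Y. Yoon, S. Pettie, and B. Mozafari. Joins on samples: A theoretical guide for practitioners. *PVLDB*, 2019.

S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. *ICDM*, 2010.

C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.

F. Li, B. Wu, K. Yi, and Z. Zhao. Wander join: Online aggregation via random walks. *SIGMOD*, 2016.

P. Li, K. W. Church, and T. J. Hastie. Conditional random sampling: A sketch-based sampling technique for sparse data. Technical Report 2006-8, Department of Statistics, Stanford University, 2006.

W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.

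R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.*, 2011.

E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

D. Vengerov, A. C. Menck, M. Zait, and S. P. Chakkappen. Join size estimation subject to filter conditions. *PVLDB*, 2015.

## Appendix A. The Cost of One Group

We prove Lemma 2, dropping the tildes. The rank calculation is that of the Poisson matching lemma (Li and Anantharam, 2021).

Given $\tau_v$, the values $z\ne x_v$ precede $x_v$ in the follower's order independently, with probabilities $1-\exp\{-\tau_v(r_vq_v(z)-p_v(z))_+\}$. So $R_v-1$ is stochastically dominated by a Poisson variable of mean $\tau_vm_v$, where

$$
m_v=\sum_z\big(r_vq_v(z)-p_v(z)\big)_+\le\min\big\{r_v,\ (r_v-1)_++\sqrt{h_v}\big\}. \tag{12}
$$

Here we used that the total variation distance between $p_v$ and $q_v$ is at most $\sqrt{h_v}$.

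Let $\lambda=\prod_{v\in V}\lambda_v$. Since $\omega_V\le\lambda$, we have $\Phi_V\le\lambda E'[1/\psi(R_V)]$, where $E'$ is expectation under the law reweighted by $\omega_V$. Under that law the attributes remain independent, and $\tau_v$ is exponential with rate $\lambda_v$.

Thus $R_v-1$ is dominated by a variable $\Gamma$ with $E\Gamma=\mu_v:=m_v/\lambda_v$ and $E\Gamma(\Gamma-1)=2\mu_v^2$. We claim that

$$
E'c(R_v)\le1+3\min\{\mu_v^2,\ \mu_v^{1+\eta}\}.
$$

For $\mu_v\le1$, use $\max(1,\Gamma)^2\le1+\frac32\Gamma(\Gamma-1)$. For $\mu_v\ge1$, use $E\Gamma^2\le3\mu_v^2$ and Jensen's inequality.

Since $1/\psi(R)\le1+(\prod_vc(R_v)-1)/M$, it follows that

$$
\Phi_V\le\lambda\Big[1+\frac1M\Big(\prod_{v\in V}\big(1+3\min\{\mu_v^2,\mu_v^{1+\eta}\}\big)-1\Big)\Big]. \tag{13}
$$

**Case $\varrho\le B$.** Here $\lambda=1$ and $\mu_v=m_v$. If $r_v\le2$, then (12) and $(r_v-1)^2\le6(\sqrt{r_v}-1)^2$ give $3m_v^2\le36g_v$. If $r_v>2$, then

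$$
3m_v^{1+\eta}\le6r_v(r_v/2)^\eta\le70g_v(r_v/2)^\eta,
$$

because $6/(1-2^{-1/2})^2<70$. Expanding the product in (13) and using $M\ge B^{1+\eta}$,

$$
\Phi_V-1\le\frac{\varrho^\eta}{M}\Big(\prod_v(1+70g_v)-1\Big)\le\frac1B\Big(\prod_v(1+70g_v)-1\Big).
$$

**Case $\varrho>B$.** Put $b_v=\max(1,r_v/2)/\lambda_v\ge1$. Then $\prod_vb_v=B$ and $\mu_v\le2b_v$. The product in (13) is therefore at most $13^{|V|}B^{1+\eta}\le M$. Since $B\ge2$,

$$
\Phi_V\le\frac{2\varrho}B\le1+\frac2B(\varrho-1).
$$

Finally, $\max(1,r/2)\le1+(\sqrt r-1)^2$, so $\varrho\le\prod_v(1+g_v)$. ∎

## Appendix B. The Second Moment

We return to the original roles. At attribute $v$ of $x\in J$, write

$$
p=p_v(x_v),\quad q=q_v(x_v),\quad r=p/q,\quad \xi=(\sqrt r-1)^2,\quad h=h_v,\quad g_v=\xi+h .
$$

### B.1 Averaging Over Marks and Coins

Given the marks and coins, (4), (7) and the independence of the races give

$$
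E\hat a^2=\Lambda^2\sum_{x\in J}\ \prod_v\frac{\tilde p_v(x_v)\,pq}{d_v^2}\ \prod_V\Phi_V .
$$

Let $V_i$ be the set of attributes that table $i$ originally follows. By Lemma 2 and a telescoping sum, the factor of its first group is at most

$$
1+\frac{140}{B_1}\sum_{v\in V_i}g_v\prod_{v'\in V_i,\,v'>v}(1+70g_{v'})\ \le\ \Psi_i:=1+\frac\delta D\sum_{v\in V_i}g_v\prod_{v'\in V_i,\,v'>v}\frac{1+70g_{v'}}{375}.
$$

The bound $\Psi_i$ does not depend on the marks or coins.

An unmarked attribute contributes $q$ to the remaining product. A reversed attribute forms its own group, whose factor is at most $\Phi'=1+\frac\delta2(\xi/r+h)$. Averaging over its coin, a marked attribute therefore contributes at most

$$
\frac{4pq}{(p+q)^2}\cdot\frac{p+q\Phi'}2\le q\,(1+D\zeta_v),\qquad \zeta_v:=\frac1D\Big[\frac{r-1}{r+1}+\delta\big(\min(1,\xi)+h\big)\Big].
$$

Each table marks at most one of the attributes it leads, each with probability $1/D$. Averaging over its mark gives the non-negative factor $1+\sum\zeta_v\le\exp(\sum\zeta_v)$, with sums over those attributes. Hence

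$$
E\hat a^2\le\Lambda^2\sum_{x\in J}\ \prod_vq_v(x_v)e^{\zeta_v}\ \prod_i\Psi_i. \tag{14}
$$

### B.2 Bounds for One Attribute

Fix a prefix $x_{<v}$. Regard $p,q,\xi,g_v,\zeta_v$ as functions of the next value $z$. Define

$$
K^+(z)=qe^{\zeta_v}\,\frac{1+70g_v}{375},\qquad K(z)=qe^{\zeta_v}\Big(1+\frac{\delta g_v}D\Big)
$$

when $pq>0$, and set both to zero otherwise. Abbreviate $\gamma_z=\gamma(x_{<v},z)$ and $\gamma_*=\gamma(x_{<v})$.

We have $e^{\zeta_v}\le4/3$, $\xi\le1+r$ and $h\le2$. Thus $K^+\le(211q+70p)/281$, a mixture of $p$ and $q$. By (5) and Jensen's inequality,

$$
\sum_zK^+(z)\gamma_z\le\gamma_*,\qquad\sum_zK^+(z)\gamma_z^{1-\theta}\le\gamma_*^{1-\theta}. \tag{15}
$$

For $K$, put $\zeta^0=\frac{r-1}{D(r+1)}$. Since $e^{\delta\min(1,\xi)/D}(1+\delta\xi/D)\le1+4\delta\xi/D$,

$$
K\le e^{2\delta h/D}K_0,\qquad K_0:=qe^{\zeta^0}(1+4\delta\xi/D),
$$

where again $K_0=0$ when $pq=0$. Next,

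$$
\zeta^0=\frac{r-1}{2D}-\frac{(r-1)^2}{2D(r+1)},\qquad(\zeta^0)^2\le\frac{(r-1)^2}{4D(r+1)},\qquad\frac{(r-1)^2}{r+1}\ge\xi .
$$

With $e^{\zeta^0}\le1+\zeta^0+(\zeta^0)^2$, these give $e^{\zeta^0}\le1+\frac{r-1}{2D}-\frac\xi{4D}$. Using also $e^{\zeta^0}\le4/3$ and $16\delta/3\le1/8$, we obtain

$$
K_0\le\Big(1-\frac1{2D}\Big)q+\frac p{2D}-\frac{(\sqrt p-\sqrt q)^2}{8D}.
$$

This also holds when $pq=0$, because the right side is then non-negative. Consequently,

$$
\sum_zK_0(z)\le1-\frac h{8D},\qquad \sum_zK_0(z)\gamma_z\le\gamma_* .
$$

Hölder's inequality and $2\delta\le\theta/8$ now give

$$
\sum_zK(z)\gamma_z^{1-\theta}\le e^{2\delta h/D}\Big(1-\frac h{8D}\Big)^{\theta}\gamma_*^{1-\theta}\le\gamma_*^{1-\theta},\qquad\sum_zK(z)\gamma_z\le e^{4\delta/D}\gamma_* . \tag{16}
$$

### B.3 Backward Induction

Expand $\prod_i\Psi_i$ in (14). Each table contributes either the term $1$ or the term indexed by some $v\in V_i$. In the latter case, say that the table is *triggered* at $v$.

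Let $W(x_{<v},A)$ be the total weight of all continuations of a prefix, when $A$ is the set of tables already triggered. At a full assignment, $W=1\{x\in J\}$. Let $i$ be the original follower of $v$. If $i\in A$, then

$$
W(x_{<v},A)=\sum_zK^+(z)\,W((x_{<v},z),A).
$$

If $i\notin A$, then

$$
W(x_{<v},A)=\sum_{z:\,pq>0}qe^{\zeta_v}\Big[W((x_{<v},z),A)+\frac{\delta g_v}D\,W((x_{<v},z),A\cup\{i\})\Big].
$$

By (15), (16) and backward induction, for every $A$,

$$
W(x_{<v},A)\le\gamma(x_{<v})^{1-\theta},\qquad W(x_{<v},A)\le e^{4\delta(t-v+1)/D}\gamma(x_{<v}).
$$

The sum in (14) is $W$ at the empty prefix with $A=\emptyset$. Since $t\le N\Delta/2$, we have $4\delta t/D\le\theta N$. This proves Theorem 1. ∎

## Appendix C. Agreement on All Edges

We prove Lemma 6. As in proofs of parallel repetition (Raz, 1998), we condition on success and locate the resulting loss of entropy.

It suffices to treat deterministic strategies with success probability $e^{-\kappa}>0$. Let $P$ be the original law, and let $Q$ be $P$ conditioned on success. All entropies are in nats and are taken under $Q$.

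Write $O_v=(Y_v,Y'_v)$, and let $X_v$ be the common output on $v$. For a random variable $\Omega$, define

$$
\mathcal D_v(\Omega)=\ln(2n)-H(O_v\mid\Omega),\qquad\mathcal H_v(\Omega)=H(X_v\mid Y_v,\Omega)+H(X_v\mid Y'_v,\Omega).
$$

The quantity $\mathcal D_v(\Omega)$ is non-negative and can only grow when we condition on more.

**One edge.** We claim that for every $\Omega$,

$$
\mathcal D_v(\Omega)+\mathcal H_v(\Omega)\ge\frac1{4n}. \tag{17}
$$

Condition on a value of $\Omega$. Let $\beta(y)$ and $\beta'(y')$ be most likely values of $X_v$ given $Y_v=y$ and given $Y'_v=y'$, respectively. We may take $\beta(y)\ne y$ for every $y$, so $\beta$ is not constant. The $2n$ admissible pairs form a connected bipartite graph. Hence some admissible pair has $\beta(y)\ne\beta'(y')$.

Let $\nu$ be the conditional probability of that pair. The error probability of a most likely guess is at most the conditional entropy, so $\nu$ is at most the sum of the two entropies in $\mathcal H_v$. The relative entropy of $O_v$ from the uniform law is at least its squared Hellinger distance, and hence at least $(\sqrt\nu-1/\sqrt{2n})^2$. Finally,

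$$
\nu+\big(\sqrt\nu-1/\sqrt{2n}\big)^2\ge\frac1{4n}.
$$

Averaging over $\Omega$ gives (17).

**A random set of vertices.** Put each vertex in a set $A$ independently with probability $1/2$. For an edge $v$, let $U_v$ list the pairs $O_{v'}$ of all edges $v'$ having an endpoint in $A\setminus v$.

For edges disjoint from $A$, the list $U_v$ is the same, namely the pairs of all edges touching $A$. The entropy of all $m$ pairs is $m\ln(2n)-\kappa$. Subadditivity therefore gives $\sum_{v\cap A=\emptyset}\mathcal D_v(U_v)\le\kappa$.

The list $U_v$ does not depend on whether the endpoints of $v$ lie in $A$. The events $v\subset A$ and $v\cap A=\emptyset$ both have probability $1/4$. Hence

$$
E_A\sum_{v\subset A}\mathcal D_v(U_v)\le\kappa. \tag{18}
$$

**The chain rule.** Fix $A$, and let $m_A$ be the number of edges inside it. Order its left vertices and its right vertices, and denote their inputs by $Y^i$ and $Y'^j$. Let $\Omega_{ij}$ consist of the inputs of the left vertices of $A$ before $i$ and the right vertices of $A$ before $j$. Then

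$$
\sum_{i,j}I(Y^i;Y'^j\mid\Omega_{ij})=I\big((Y^i)_i;(Y'^j)_j\big)\le\kappa+m_A\ln(n/2). \tag{19}
$$

For the inequality, bound the mutual information by the relative entropy with respect to the product of the two $P$-marginals. We have $Q\le e^\kappa P$, and on its support the joint $P$-law equals $(n/2)^{m_A}$ times that product.

For an edge $v=ij$ inside $A$, write $\Omega_v=\Omega_{ij}$. Under $Q$, the output $X_v$ is a function of $Y^i$ and also a function of $Y'^j$. Therefore

$$
\begin{aligned}
I(Y^i;Y'^j\mid\Omega_v)&\ge I(Y_v,X_v;\,Y'_v,X_v\mid\Omega_v)\\
&=I(Y_v;Y'_v\mid\Omega_v)+\mathcal H_v(\Omega_v)-H(X_v\mid O_v,\Omega_v)\\
&\ge\ln(n/2)-\mathcal D_v(\Omega_v)+\tfrac12\mathcal H_v(\Omega_v).
\end{aligned}
$$

The last step uses two facts. Each of $Y_v,Y'_v$ leaves only two possibilities for the other, and $H(X_v\mid O_v,\Omega_v)$ is at most each term of $\mathcal H_v(\Omega_v)$.

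Because the graph is simple, distinct edges correspond to distinct terms of (19), and the other terms are non-negative. Thus

$$
\sum_{v\subset A}\mathcal H_v(\Omega_v)\le2\kappa+2\sum_{v\subset A}\mathcal D_v(\Omega_v).
$$

Also $\Omega_v$ is a function of $U_v$, so $\mathcal D_v(\Omega_v)\le\mathcal D_v(U_v)$. Together with (17), this gives

$$
\frac{m_A}{4n}\le2\kappa+3\sum_{v\subset A}\mathcal D_v(U_v).
$$

Taking expectations over $A$ and using (18), we get $m/(16n)\le5\kappa$. Hence $\kappa\ge m/(80n)$. ∎
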